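# Decomposed Critics Improve Policies from Replay of Any Age

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy improvement theorem of DOP (Wang et al., 2020) requires a tabular critic, on-policy data and an unspecified small step. We prove an improvement theorem that needs none of these. In any Dec-POMDP, a linearly decomposed critic from an arbitrary bounded class is fitted to replayed returns, without importance weights. If the replay weights form a renewal sequence, as exponential and power-law weights do, then the return of the replayed policy mixture never decreases, and every new policy is at least as good as that mixture. The step size $(1-\gamma)/2$ suffices for any number of agents and any age of the data. We then determine exactly which age distributions admit such a guarantee: the reciprocal of their Laplace transform must be a Bernstein function. For all others, the step must shrink inversely with the age scale. First-in-first-out buffers are in the second group, even with tabular critics.

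## 1 Introduction

Cooperative actor-critic methods often restrict the critic to a sum of per-agent terms and train it on replayed experience. Both choices bias the critic. Wang et al. (2020), who introduced DOP, showed that the first bias does not prevent policy improvement. Their theorem does not address the second, although their algorithm is off-policy.

Stale data are usually treated as a perturbation of fresh data, so the permitted step shrinks as the data age. We show that the shape of the age distribution decides whether this cost is necessary.

1. **Improvement from replay (Theorem 1).** Renewal weights give a global improvement guarantee with a constant step. No realizability, coverage or mixing assumption is needed.
2. **An exact characterization (Theorem 2).** We identify all age distributions for which the step can be independent of the age scale.
3. **Finite windows (Proposition 2).** Every hard cutoff on age fails, even with tabular critics and any fixed fraction of fresh data below one.

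**Related works on improvement guarantees.** With exact on-policy critics in Markov games, simultaneous updates are known to improve for steps of order $1/(n|A|)$ (Ding et al., 2022) and $1/\sqrt n$ (Alatur et al., 2024), where $n$ is the number of agents. Cen et al. (2022) remove the dependence on $n$ in static common-payoff games. The closest off-policy improvement bound is that of Queeney et al. (2021). It uses importance ratios and the current advantage function, and its clipping radius is divided by one plus the mean age. Peng et al. (2026) regress on replayed advantages, as we do, but their bound includes critic-bias and distribution-shift terms. Theorem 1 has neither term. We know of no earlier characterization like Theorem 2. Appendix E credits the tools we use.

## 2 Background

Consider a finite Dec-POMDP with $n$ agents, shared rewards $r_h\in[0,1]$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We use $h$ for time within an episode and $k,t$ for training rounds.

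Given the joint history $\boldsymbol\tau$, the agents independently draw $a_i\sim\pi_i(\cdot|\tau_i)$. The input $\tau_i$ is the local history or any other fixed function of $\boldsymbol\tau$, including $\boldsymbol\tau$ itself. It determines the available actions. Write
$$\langle Y\rangle_\pi=\mathbb E_\pi\sum_{h\ge0}\gamma^hY_h,\qquad J(\pi)=\langle r\rangle_\pi,\qquad y_h=\sum_{l\ge h}\gamma^{l-h}r_l\in[0,H].$$

**Decomposed critics.** A decomposed critic has the form $\sum_iq_i(\tau_i,a_i)+b(\boldsymbol\tau)$, with the mixing weights of DOP absorbed into $q_i$. Its loss on data from $\pi$ is
$$\ell_\pi(q)=\min_b\Big\langle\big(y-b(\boldsymbol\tau)-\textstyle\sum_iq_i(\tau_i,a_i)\big)^2\Big\rangle_\pi .$$
Let $U_i=q_i(\tau_i,a_i)-\sum_a\pi_i(a|\tau_i)q_i(\tau_i,a)$ and $X=\sum_iU_i$. Given $\boldsymbol\tau$, the $U_i$ are independent and centered. The best $b$ leaves the residual $y-\mathbb E[y|\boldsymbol\tau]-X$. Hence
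$$G_\pi(q):=\ell_\pi(0)-\ell_\pi(q)=2C_\pi(q)-S_\pi(q),\tag{1}$$
where
$$C_\pi(q)=\langle yX\rangle_\pi,\qquad S_\pi(q)=\langle X^2\rangle_\pi=\sum_i\langle U_i^2\rangle_\pi .$$
Replacing the target $y$ by the joint action value $Q^\pi_{tot}$ leaves $G_\pi$ unchanged.

A class $\mathcal F$ of critics is *admissible* if $0\in\mathcal F$ and $|q_i(\tau_i,a)-q_i(\tau_i,a')|\le H$ for all its members. The *tabular class* consists of all critics satisfying this bound.

## 3 Analysis

### 3.1 The Existing Policy Improvement Theorem

Let $Q_i^\pi(\boldsymbol\tau,a_i)$ be the average of $Q_{tot}^\pi$ over the other agents' actions. Wang et al. (2020, Fact 1 and Proposition 1) show that a tabular critic fitted under the current policy $\pi^o$ ranks actions as $Q_i^{\pi^o}$ does. They deduce that $\pi_i=\pi_i^o+\delta\beta_i$ satisfies $J(\pi)\ge J(\pi^o)$ if $\beta_i(\boldsymbol\tau,\cdot)$ has the same ranking and $\delta$ is small enough. Either replay or function approximation can reverse the ranking, so this argument does not extend.

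### 3.2 The Cost of Stale Data

Suppose the data are about $B$ rounds old and the step is $\eta$. When $\eta B$ is large, replayed policies can be far from the current one. In this regime a single update can lower the return under every nontrivial age distribution (see the remark in Appendix C). We therefore compare the new policy with the mixture of policies being replayed. For on-policy training this is the original comparison.

## 4 Policy Improvement with Replayed Decomposed Critics

### 4.1 Off-Policy Learning

A *kernel* is a probability sequence $(w_j)_{j\ge0}$ with $w_0>0$. Data of age $j$ receive weight $w_j$.

**Policy evaluation.** In round $t$, choose
$$q^t\in\arg\min_{q\in\mathcal F}\mathcal L_t(q),\qquad \mathcal L_t=\sum_{k=0}^tw_{t-k}\,\ell_{\pi^k}.\tag{2}$$

**Policy improvement.** All agents simultaneously set
$$\pi_i^{t+1}(a|\tau_i)\propto\pi_i^t(a|\tau_i)\exp\big(\eta\,q_i^t(\tau_i,a)\big).\tag{3}$$

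This procedure differs from the DOP implementation in four ways:

- Episodes keep their own returns as targets, with no tree backup.
- Each round has its own bias $b$. By (1), this amounts to centering $q_i$ with the stored action probabilities.
- Each local critic has the same input as its actor.
- The actor takes a natural-gradient step.

We call $w$ a *renewal kernel* if the numbers $f_l$ defined by
$$w_j=\sum_{l=1}^jf_l\,w_{j-l}\qquad(j\ge1)\tag{4}$$
are nonnegative. On-policy training, $w_0=1$, is an example. By Kaluza's theorem (1928), so is every positive kernel with $w_j^2\le w_{j-1}w_{j+1}$ for all $j\ge1$. This covers $w_j\propto e^{-j/B}$ and $w_j\propto(1+j/B)^{-p}$ for $p>1$, as well as their mixtures with any fraction of on-policy data.

### 4.2 Off-Policy Policy Improvement Theorem

The theorem rests on two facts. The first bounds the effect of an update by the critic's fit to current data, however poor that fit is.

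**Fact 1.** *Let $0<\eta\le1/(2H)$ and $|U_i|\le H$. Let $\pi'$ be given by $\pi_i'\propto\pi_ie^{\eta q_i}$ or by $\pi_i'=\pi_i(1+\eta U_i)$. Then*
$$J(\pi')-J(\pi)\ \ge\ \eta C_\pi(q)-\tfrac45\eta^2HS_\pi(q)\ \ge\ \tfrac\eta2\big(G_\pi(q)+\tfrac15S_\pi(q)\big).$$

A replayed critic may have $G_{\pi^t}(q^t)<0$. The second fact shows that earlier gains always cover such losses.

**Fact 2.** *Let $w$ be a renewal kernel and let $G_0,G_1,\dots$ be bounded functions on a set $\mathcal F$. Suppose each $q^t$ maximizes $\mathcal G_t=\sum_{k\le t}w_{t-k}G_k$ to within $\varepsilon\ge0$. Then, for every $t$,*
$$\sum_{k\le t}w_{t-k}G_k(q^k)\ \ge\ \sup_{\mathcal F}\mathcal G_t-\varepsilon/w_0 .$$

Define the return of the replay mixture and the loss reduction of the critic by
$$\bar J_t=\sum_{j\ge0}w_jJ(\pi^{t-j}),\qquad E_t=\mathcal L_t(0)-\mathcal L_t(q^t)\ge0 .$$
Here $\pi^k=\pi^0$ for $k<0$, so ages that precede training are assigned to the initial policy.

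**Theorem 1 (Off-policy policy improvement theorem).** *Take any Dec-POMDP, initial policy, admissible class and renewal kernel. If $0<\eta\le(1-\gamma)/2$, then the iterates (2)–(3) satisfy*
$$J(\pi^{t+1})\ \ge\ \bar J_{t+1}\ \ge\ \bar J_t+\frac\eta2E_t\qquad\text{for all }t\ge0 .$$
*In particular, $J(\pi^t)\ge J(\pi^0)$ for all $t$, and $\sum_tE_t\le2H/\eta$. The same holds for the linear update in Fact 1.*

For $w_0=1$ the conclusion is $J(\pi^{t+1})\ge J(\pi^t)+\eta E_t/2$. The general update directions of Wang et al. are also covered, with an explicit step.

**Corollary 1.** *Let $\tau_i=\boldsymbol\tau$ and $\pi_i=\pi^o_i+\delta\beta_i$, where $|\beta_i|\le\bar\beta\,\pi_i^o$. Suppose $\beta_i(\boldsymbol\tau,\cdot)$ sums to zero and ranks actions exactly as $Q_i^{\pi^o}(\boldsymbol\tau,\cdot)$ does. Put $C=C_{\pi^o}(\beta/\pi^o)$ and $S=S_{\pi^o}(\beta/\pi^o)$, with $0/0=0$. If $S=0$, the return is unchanged. Otherwise $C>0$, and*
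$$J(\pi)\ge J(\pi^o)+\frac{\delta C}{5}\qquad\text{for }0<\delta\le\min\Big\{\frac1{2\bar\beta},\frac C{HS}\Big\}.$$

Theorem 1 also controls the true policy gradient.

**Corollary 2.** *In Theorem 1, use the tabular class and softmax policies. Let $\nabla_t$ be the gradient of $J$ at $\pi^t$ with respect to all agents' logits. Then*
$$\sum_{t\ge0}\|\nabla_t\|_2^2\le\Big(\frac{2-w_0}{w_0}\Big)^2\frac{H^2}\eta .$$

DOP gives half of its loss weight to fresh data. With that choice and $\eta=1/(2H)$, we get $\min_{t<T}\|\nabla_t\|_2^2\le18H^3/T$, however old the other half is.

The guarantee tolerates sampling and optimization error. Suppose round $k$ stores $m$ independent samples $(\boldsymbol\tau_h,\boldsymbol a_h,y_h)$ from $\pi^k$, with $h$ drawn with probability $(1-\gamma)\gamma^h$. Let $\widehat G_k(q)$ be $H$ times the sample mean of $2yX-X^2$.

**Proposition 1.** *In Theorem 1, let $\mathcal F$ be finite, with $|X|\le K$ always. In place of (2), let $q^t$ come within $\varepsilon$ of $\widehat E_t=\max_{\mathcal F}\sum_{k\le t}w_{t-k}\widehat G_k\ge0$. With probability at least $1-\delta$, for all $t<T$,*
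$$\bar J_{t+1}-\bar J_t\ge\frac\eta2\Big(\widehat E_t-\frac\varepsilon{w_0}-\frac{5H(2H+K)^2}{m}\log\frac{T|\mathcal F|}\delta\Big).$$

One can always take $K=nH$. If local values lie in $[0,H]$ and the nonnegative mixing weights sum to one, then $K=H$ suffices. Appendices A and B prove these results.

### 4.3 Which Age Distributions Are Safe

A *replay scheme* is a sequence of kernels $(w^B)_{B\ge1}$. It has *profile* $\mu$, a probability measure on $[0,\infty)$, if the law of $j/B$ under $w^B$ converges weakly to $\mu$. Put
$$\phi(\lambda)=\Big(\int e^{-\lambda x}\,\mu(dx)\Big)^{-1},\qquad\lambda>0 .$$
A nonnegative smooth function $\phi$ on $(0,\infty)$ is a *Bernstein function* if $(-1)^{l-1}\phi^{(l)}\ge0$ for all $l\ge1$.

**Theorem 2 (Characterization of safe replay).**

*(a) If $\phi$ is a Bernstein function, then $\mu$ is the profile of a scheme of renewal kernels. For this scheme, Theorem 1 holds with $\eta=(1-\gamma)/2$ for every $B$.*

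*(b) Otherwise, there are a two-agent one-step game, an initial policy and constants $c,\Lambda>0$, depending only on $\mu$, with the following property. For every scheme with profile $\mu$, all large $B$ and every $\eta\ge\Lambda/B$, there is an admissible class of three critics for which (2)–(3) reach $J(\pi^t)\le J(\pi^0)-c$.*

For example, a gamma profile of shape $s$ has $\phi(\lambda)=(1+\lambda)^s$, so it is safe exactly when $s\le1$. Appendix C gives the proof.

## 5 Didactic Example: First-In-First-Out Buffers

DOP mixes fresh data with a window of recent episodes. Its profile is $(1-\kappa)\delta_0+\kappa\,\mathrm{Unif}[0,1]$ with $\kappa=1/2$. For such profiles, failure does not require a restricted critic class.

**Proposition 2.** *Suppose the largest point of the support of $\mu$ is $1$. There are $c,\Lambda>0$, depending only on $\mu$ and $\gamma$, with the following property. For every scheme with profile $\mu$, all large $B$ and every $\eta\ge\Lambda/B$, there are a two-step Dec-POMDP with $\lceil\eta B\rceil+1$ agents and an initial policy for which (2)–(3), with the tabular class, reach $J(\pi^t)\le J(\pi^0)-c$.*

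In the example, many uninformative episodes hold the actors nearly still while a favorable signal accumulates in the buffer. When those episodes expire, the stored signal carries the actors past the optimum. Appendix D gives the construction.

## 6 Closing Remarks

Decomposed critics can improve a team's policy under both function approximation and replay. The step need not depend on the team size or on the age of the data, and the profiles that allow this are exactly those of Theorem 2(a). These results concern improvement and stationarity, not global optimality. They assume that the regression is solved at least approximately, and Theorem 1 does not cover bootstrapped tree-backup targets.

## A Proof of the Off-Policy Policy Improvement Theorem

**Proof of Fact 1.** The two policies have the same supports. Let $\rho_h=\prod_i\pi_i'/\pi_i$, evaluated at time $h$, and let $L_h=\prod_{l\le h}\rho_l$. Since $r_h\ge0$ and $L-1\ge\log L$,
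$$J(\pi')-J(\pi)=\mathbb E_\pi\sum_h\gamma^hr_h(L_h-1)\ge\mathbb E_\pi\sum_h\gamma^hr_h\sum_{l\le h}\log\rho_l=\langle y\log\rho\rangle_\pi .$$
The sums may be exchanged because $|\log\rho_l|\le n$.

For $|x|\le1/2$ we have $e^x\le1+x+\frac45x^2$ and $\log(1+x)\ge x-\frac45x^2$. For the exponential update, this gives
$$\log(\pi_i'/\pi_i)=\eta U_i-\log\mathbb E[e^{\eta U_i}|\boldsymbol\tau]\ge\eta U_i-\tfrac45\eta^2\,\mathbb E[U_i^2|\boldsymbol\tau].$$
For the linear update, it gives $\log(\pi_i'/\pi_i)\ge\eta U_i-\frac45\eta^2U_i^2$. Summing over $i$ and using $0\le y\le H$ proves the first inequality. The second follows from $\eta H\le1/2$ and (1). ∎

For any sequence $(x_k)$, put $\bar x_t=\sum_{k=0}^tw_{t-k}x_k$. Substituting (4) gives the first identity below, and summing (4) over $j\ge1$ gives the second:
$$\bar x_t=w_0x_t+\sum_{l=1}^tf_l\,\bar x_{t-l},\qquad\sum_{l\ge1}f_l=1-w_0.\tag{5}$$

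**Proof of Fact 2.** Let $P_t=\sum_{k\le t}w_{t-k}G_k(q^k)$, and assume the claim for all rounds before $t$. Then $P_{t-l}\ge\mathcal G_{t-l}(q^t)-\varepsilon/w_0$ for $1\le l\le t$. Apply (5) first to $x_k=G_k(q^k)$ and then to $x_k=G_k(q^t)$. Since $f_l\ge0$,
$$\begin{aligned}
P_t&=w_0G_t(q^t)+\sum_{l=1}^tf_lP_{t-l}\\
&\ge w_0G_t(q^t)+\sum_{l=1}^tf_l\,\mathcal G_{t-l}(q^t)-(1-w_0)\frac\varepsilon{w_0}\\
&=\mathcal G_t(q^t)-(1-w_0)\frac\varepsilon{w_0}\ \ge\ \sup_{\mathcal F}\mathcal G_t-\frac\varepsilon{w_0}.
\end{aligned}$$
The same computation with empty sums covers $t=0$. ∎

**Proof of Theorem 1.** Take $G_k=G_{\pi^k}$. By (1) and (2), $q^t$ maximizes $\mathcal G_t$ with value $E_t$. Facts 1 and 2 give
$$\bar J_{t+1}-\bar J_t=\sum_{k=0}^tw_{t-k}\big(J(\pi^{k+1})-J(\pi^k)\big)\ge\frac\eta2\sum_{k=0}^tw_{t-k}G_k(q^k)\ge\frac\eta2E_t .$$
Now take $x_k=J(\pi^k)-J(\pi^0)$. Then $\bar x_t=\bar J_t-J(\pi^0)$ is nonnegative and nondecreasing. By (5),
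$$\bar x_{t+1}\le w_0x_{t+1}+(1-w_0)\bar x_{t+1},$$
so $J(\pi^{t+1})\ge\bar J_{t+1}$. The remaining claims follow from $\bar J_0=J(\pi^0)$ and $0\le\bar J_t\le H$. ∎

**Remark.** The step size is optimal up to a factor of 8, even on-policy. Let two agents each choose a bit once, and pay $1$ forever if the bits differ. At a common logit $\theta$, the tabular update is $\theta'=\theta-\eta H\tanh(\theta/2)$. The return is strictly decreasing in $|\theta|$. If $\eta>4(1-\gamma)$ and $\theta\neq0$ is small, then $|\theta'|>|\theta|$.

## B Proofs of the Consequences

**Proof of Corollary 1.** For $q=\beta/\pi^o$ we have $U_i=q_i$, so $C=\sum_i\langle\sum_a\beta_i(\boldsymbol\tau,a)Q_i^{\pi^o}(\boldsymbol\tau,a)\rangle_{\pi^o}$. Since $\beta_i$ sums to zero, each inner sum equals
$$\frac1{2|A|}\sum_{a,a'}\big(\beta_i(a)-\beta_i(a')\big)\big(Q^{\pi^o}_i(a)-Q^{\pi^o}_i(a')\big),$$
where $A$ is the set of available actions. This is positive unless $\beta_i(\boldsymbol\tau,\cdot)=0$. Thus $C>0$ if $S>0$. If $S=0$, the policy changes at no reachable history.

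Apply Fact 1 to the linear update with $\eta=1/(2H)$ and critic $2H\delta q$. This is allowed because $\delta\le1/(2\bar\beta)$. The gain is at least $\delta C-\frac45H\delta^2S\ge\delta C/5$. ∎

**Proof of Corollary 2.** By the policy gradient formula, $C_{\pi^k}(q)=\nabla_k\cdot q$ for finitely supported tables $q$. A variable in $[0,H]$ has covariance at most $H/4$ in absolute value with an indicator, so $\|\nabla_k\|_\infty\le H^2/4$. Also $\operatorname{Var}_{\pi_i}q_i(\tau_i,\cdot)\le\frac12\|q_i\|_2^2$, so $S_\pi(q)\le\frac H2\|q\|_2^2$.

Let $\bar\nabla_t=\sum_{k\le t}w_{t-k}\nabla_k$. The restriction of $(2/H)\bar\nabla_t$ to any finite set of coordinates lies in the tabular class. Using these critics in (1) and exhausting the coordinates gives $E_t\ge\frac2H\|\bar\nabla_t\|_2^2$. Theorem 1 then yields $\sum_t\|\bar\nabla_t\|_2^2\le H^2/\eta$.

By (5), $w_0\nabla_t=\bar\nabla_t-\sum_{l=1}^tf_l\bar\nabla_{t-l}$. The absolute values of the coefficients on the right sum to at most $2-w_0$. Young's convolution inequality finishes the proof. ∎

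**Proof of Proposition 1.** Fix $k$ and $q$, and condition on the earlier rounds. One sample $Y=2yX-X^2$ satisfies $Y\le H^2$ and $Y^2\le(2H+K)^2X^2$. Put $\lambda=1/(5(2H+K)^2)$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb Ee^{\lambda Y}\le\exp\big(\lambda\,\mathbb E[Y+X^2/5]\big).$$
Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$\widehat G_k(q)\le G_{\pi^k}(q)+\tfrac15S_{\pi^k}(q)+\xi,\qquad\xi=\frac H{\lambda m}\log\frac{T|\mathcal F|}\delta,$$
for all $k<T$ and $q\in\mathcal F$. On this event, Fact 1 gives $J(\pi^{k+1})-J(\pi^k)\ge\frac\eta2(\widehat G_k(q^k)-\xi)$. Sum with weights $w_{t-k}$ and apply Fact 2 to $(\widehat G_k)$. ∎

## C Proof of the Characterization

### C.1 Bernstein Profiles

Set
$$w_j^B=\int e^{-Bx}\frac{(Bx)^j}{j!}\,\mu(dx).$$
These kernels have profile $\mu$ by the law of large numbers for Poisson variables. Their generating function is $1/\phi(B-Bz)$. Equation (4) therefore reads $1-\sum_lf_lz^l=w_0^B\,\phi(B-Bz)$, which gives
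$$f_l=w_0^B\,(-1)^{l-1}B^l\phi^{(l)}(B)/l!\ \ge0 .$$
This proves Theorem 2(a). ∎

### C.2 Other Profiles Admit a Misleading Signal

**Lemma 1.** *If $\phi$ is not a Bernstein function, there is a bounded $g\in C^1(\mathbb R)$, vanishing on $(-\infty,0]$, such that $\mu*g$ is positive somewhere and $g\le0$ wherever $\mu*g>0$.*

*Proof.* Suppose no such $g$ exists. For $p\ge0$, consider the equation
$$R_p+p\,\mu*R_p=\mu\tag{6}$$
for a finite signed measure $R_p$ on $[0,\infty)$. By uniqueness of Laplace transforms, it is equivalent to $\widehat R_p=1/(\phi+p)$.

Every solution is nonnegative. To see this, take a smooth $\varphi\le0$ with compact support in $(0,\infty)$, and set $u=R_p*\varphi$ and $g=\varphi-pu$. By (6), $\mu*g=u$. Also $g\le0$ wherever $u>0$. Our assumption forces $u\le0$ everywhere. Since $\varphi$ is arbitrary, $R_p\ge0$. By (6), its mass is $1/(1+p)$.

Solutions exist for all $p\ge0$. Indeed, $R_0=\mu$. Given $R_p$ and $0\le s<1+p$, the series $\sum_{k\ge0}(-s)^kR_p^{*(k+1)}$ converges in total variation and has transform $1/(\phi+p+s)$.

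The function $p\phi/(p+\phi)=p-p^2\widehat R_p$ is nonnegative, and its derivative is $p^2\int xe^{-\lambda x}R_p(dx)$. It is therefore a Bernstein function. It tends to $\phi$ as $p\to\infty$. A finite pointwise limit of Bernstein functions is a Bernstein function (Schilling et al., 2012, Chapter 3), which is a contradiction. ∎

### C.3 Realizing the Signal in a Game

We now prove Theorem 2(b). One agent's parameter $x$ serves as a clock. The other agent's parameter $z$ receives the signal $g(x)$, up to a constant.

**The objective.** Translate $g$ to the right so that it vanishes on $(-\infty,x^*]$, where $\mu([0,x^*])>0$. Define
$$\psi(x)=\frac{(\mu*g)(x)}{\mu([0,x])}\quad(x>x^*),\qquad\psi(x)=0\quad(x\le x^*).$$
Since $\mu*g$ is continuous, $\psi>0$ on an interval. Only countably many level sets of $\psi$ have positive measure. We can thus choose an integer $T$ and a level $\vartheta>0$ such that $\{\psi=\vartheta\}$ is null and
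$$Z(x)=\operatorname{Leb}\{s\in[0,x]:\psi(s)>\vartheta\}$$
has $Z(T)>0$. Put $\alpha=\vartheta Z(T)/(2T)$, and define on $[0,T]^2$
$$F(x,z)=\alpha x+z\,(g(x)-\vartheta)-\int_0^xZ(s)g'(s)\,ds .$$
This function is $C^1$, with
$$F(0,0)=0,\qquad F_x=\alpha+(z-Z(x))g'(x),\qquad F_z=g(x)-\vartheta .$$
Since $g\le0$ on $\{\psi>\vartheta\}$, integration by parts gives
$$F(T,Z(T))=\alpha T-\vartheta Z(T)+\int_0^Tg\,dZ\le-\alpha T.\tag{7}$$

For $\xi>0$, let $\varrho=\xi+\operatorname{Leb}\{x\in[0,T]:|\psi(x)-\vartheta|\le2\xi\}$. Then $\varrho\to0$ as $\xi\to0$. Fix $\xi$ so that
$$2\xi+\varrho\max_{[0,T]}|g'|<\alpha,\qquad2\xi+\varrho\max_{[0,T]}|g-\vartheta|\le\frac{\alpha T}2.\tag{8}$$

**The game.** Let $\sigma$ be the logistic function. Polynomials are dense in $C^1$ of a rectangle. So there is a polynomial $P$, of some degree $N$, such that $\widetilde F(x,z)=P(\sigma(x),\sigma(z))$ and its first partial derivatives are within $\xi$ of those of $F$ on $[0,T]^2$.

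Expanding $P$ in the Bernstein polynomial basis gives a table $W$ with $\widetilde F(x,z)=\mathbb E\,W(a_1,a_2)$ for independent actions
$$a_1\sim\operatorname{Bin}(N,\sigma(x)),\qquad a_2\sim\operatorname{Bin}(N,\sigma(z)).$$
Let the one-step reward be $c_0+c_1W\in[0,1]$, with $c_1>0$. Start at $x=z=0$.

**The critics.** Put $\Lambda=\max\{N,N/(8c_1\xi)\}$ and $\epsilon=1/(\eta B)\le1/\Lambda$. Take
$$\mathcal F=\{0,u,v\},\qquad u=(\epsilon a_1,\,0),\qquad v=(\epsilon a_1,\,\epsilon a_2).$$
This class is admissible because $\epsilon N\le1$. The binomial probabilities are proportional to $\binom Nae^{xa}$. So under (3), the critic $u$ adds $1/B$ to $x$, and $v$ adds $1/B$ to both $x$ and $z$.

We have $C_\pi(u)=\epsilon\operatorname{Cov}(r,a_1)=\epsilon c_1\widetilde F_x$ and $S_\pi(u)\le\epsilon^2N/4\le2\epsilon c_1\xi$. The second agent's terms are analogous, and $G_\pi$ is additive over agents. Therefore, on $[0,T]^2$,
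$$\Big|\frac{G_\pi(u)}{2\epsilon c_1}-F_x\Big|\le2\xi,\qquad\Big|\frac{G_\pi(v)-G_\pi(u)}{2\epsilon c_1}-(g(x)-\vartheta)\Big|\le2\xi.\tag{9}$$

**The trajectory.** Let
$$\psi_t^B=\frac{\sum_{k\le t}w^B_{t-k}\,g(k/B)}{\sum_{j\le t}w^B_j}.$$
Weak convergence gives $\psi^B_{\lfloor Bx\rfloor}\to\psi(x)$ for every $x$ that is not an atom of $\mu$. Call $x\in[0,T)$ *good* if $\psi^B_{\lfloor Bx\rfloor}-\vartheta$ has the sign of $\psi(x)-\vartheta$ and absolute value above $2\xi$. By dominated convergence, the points that are not good have measure at most $\varrho$ for all large $B$.

We show by induction that $q^t\ne0$ for $t\le BT$. Assume this holds in all rounds before $t$. Then $x_k=k/B$ and $0\le z_k\le x_k$ for $k\le t$. If $x$ is good and $k=\lfloor Bx\rfloor<t$, the second bound in (9) shows that $q^k=v$ exactly when $\psi(x)>\vartheta$. Integrating over $x$ gives
$$|z_k-Z(k/B)|\le\varrho\qquad(k\le t).$$
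By (8), $F_x(x_k,z_k)>2\xi$ for all $k\le t$. By (9), every $G_{\pi^k}(u)$ with $k\le t$ is positive, so $q^t\ne0$.

At $t=BT$, (7) and (8) give
$$J(\pi^t)-J(\pi^0)\le c_1\Big(-\alpha T+\varrho\max_{[0,T]}|g-\vartheta|+2\xi\Big)\le-\frac{c_1\alpha T}2 .$$
This proves Theorem 2(b). ∎

**Remark.** For $\mu\ne\delta_0$, improvement in every single round fails once $B$ and $\eta B$ are large. Choose $0<s<L$ with $\mu((s,L))=2\omega>0$. Use the construction above with the first agent alone, the class $\{0,u\}$ and $\xi<\omega/4$. Take an objective with $F'\ge-\omega/2$, with $F'=1$ on $[0,L]$, and with $F'=-\omega/2$ on $[L+s/2,L+s]$. For large $B$, the normalized replay average of $F'$ is at least $\omega/2$ up to round $(L+s)B$. So $u$ is always chosen, and the return falls on the last interval.

## D Proof of Proposition 2

**Constants.** Put $\omega=\frac12\mu((3/4,1])>0$ and
$$\zeta=\frac\omega{60},\quad\Delta_0=\sigma\Big(\frac\omega{1200}\Big)-\frac12,\quad\Delta=\frac{\zeta\Delta_0}8,\quad\nu=\frac{\Delta\omega}{90},\quad\alpha=\gamma\nu\Delta .$$
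Choose $\Phi\in C^1[0,1]$ with $\Phi(\frac12)=\frac12$ and $-\zeta\le\Phi'\le1$, such that $\Phi'=1$ on $[0,\frac12+\Delta]$ and $\Phi'=-\zeta$ on $[\frac12+2\Delta,1]$. Then $\Phi$ takes values in $[0,1]$, and
$$\Phi(p)-\tfrac12\le2\Delta-\zeta(\Delta_0-2\Delta)\le-4\Delta\qquad\text{for }p\ge\tfrac12+\Delta_0.\tag{10}$$

Let $M=\lceil\eta B\rceil$, and let $\Phi_M$ be the $M$-th Bernstein polynomial of $\Phi$. Then $-\zeta\le\Phi_M'\le1$, and $\Phi_M\to\Phi$ in $C^1$ as $M\to\infty$. Choose $\Lambda\ge1$ so that $\eta B\ge\Lambda$ implies
$$|\Phi_M-\Phi|\le\Delta,\qquad\Phi_M'\ge\tfrac12\text{ on }[0,\tfrac12+\Delta],\qquad\sigma(-\alpha\eta B/8)\le\nu/2 .$$

**The game.** There are $M$ workers and one timer.

- With probability $\nu$, nothing happens at time $0$. At time $1$ the workers choose bits, and the reward is $\Phi$ of their average.
- Otherwise, the timer chooses at time $0$ between *stop* and *continue*. Stopping pays $\alpha$ and ends the episode. Continuing lets the workers choose bits at time $1$, with zero reward.

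The workers have the same local history in both cases. Inactive agents have one available action. The workers start at logit $0$, and the timer initially continues with probability $\sigma(2\alpha\eta B)$.

**The dynamics.** By (1), the tabular regression separates across agents. The timer's critic always favors stopping by exactly $\alpha$, so in round $k$ it continues with probability $\chi_k=\sigma(\alpha\eta(2B-k))$.

By symmetry the workers share a logit $\theta_k$. Put $p_k=\sigma(\theta_k)$ and $v_k=p_k(1-p_k)$. Let $\operatorname{Av}_t$ denote the average over $0\le k\le t$ with weights proportional to $w^B_{t-k}$. Solving the one-dimensional regression gives $\theta_{t+1}=\theta_t+\eta d_t$, where
$$d_t=\frac\nu M\cdot\frac{N_t}{D_t},\qquad N_t=\operatorname{Av}_t\big[v_k\Phi_M'(p_k)\big],\qquad D_t=\operatorname{Av}_t\big[v_k(\nu+(1-\nu)\chi_k)\big].$$
Since $|d_t|\le1/M$, the range constraint on the critic is inactive and $|\theta_t|\le t/B$. Thus $1/60\le v_k\le1/4$ for $k\le4B$.

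For large $B$, ages in $(3B/4,2B]$ have total weight at least $\omega$, and ages of at least $9B/8$ have total weight at most $\nu/4$. The first bound implies:

(∗) If $s\ge2B$ and $t\le s+3B/4$, then the rounds $k\le s$ have weight at least $\omega$ in $\operatorname{Av}_t$.

*The workers wait.* For $t\le11B/4$, (∗) with $s=2B$ gives $D_t\ge\omega/120$. Since $|N_t|\le1/4$, we get $|d_t|\le\Delta/(3M)$. Hence $|\theta_t|\le\Delta$ and $\Phi_M'(p_t)\ge1/2$ throughout this range.

*The signal persists.* For $t\le7B/2$, (∗) with $s=11B/4$ gives $N_t\ge\omega/120-\zeta/4=\omega/240$. In particular, $d_t>0$ in all these rounds.

*The uninformative episodes expire.* Let $13B/4\le t\le7B/2$. The rounds $k\le17B/8$ have weight at most $\nu/2$ in $\operatorname{Av}_t$, and all later rounds have $\chi_k\le\nu/2$. So $D_t\le\nu/2$. As $M\le2\eta B$, we get $\eta d_t\ge\omega/(240B)$.

For $B\ge20$, the last phase has at least $B/5$ rounds. At $t=\lfloor7B/2\rfloor+1$ we therefore have $\theta_t\ge\omega/1200$, that is, $p_t\ge\frac12+\Delta_0$. The return is
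$$J(\pi^t)=\gamma\nu\,\Phi_M(p_t)+(1-\nu)\alpha(1-\chi_t).$$
By (10), $J(\pi^t)-J(\pi^0)\le-2\gamma\nu\Delta+\alpha=-\alpha$. ∎

**Remark.** Here and in Appendix C, the joint action values at every decision point do not depend on the policy. Replacing stored returns by exact current-policy values would not repair either example.

## E Related Works

The ingredients of the procedure are known. Centered critics are the compatible features of Sutton et al. (1999). Peters and Schaal (2008) fit such critics with a forgetting factor. Peng et al. (2019) measure improvement against a replay mixture. Ma et al. (2026) advocate exponential age decay on heuristic grounds. Wang et al. (2026) instead correct multi-agent replay with clipped joint importance weights, and prove contraction under a condition on policy mismatch.

The proofs also borrow established ideas. The logarithmic lower bound in Fact 1 comes from expectation-maximization for control (Dayan and Hinton, 1997; Kumar and Zilberstein, 2010). Fact 2 is a weighted form of the be-the-leader lemma (Kalai and Vempala, 2005). Its sign condition is the one behind Zames–Falb multipliers (Zames and Falb, 1968) and completely positive kernels (Clément and Nohel, 1981). Averaged energies are used for gradient flows with memory by Quan et al. (2020). Lemma 1 is a half-line version of Hunt's (1957) resolvent argument for the maximum principle. Our contributions are the resulting improvement theorem for replayed decomposed critics and the game constructions that determine exactly which profiles allow it.
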